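\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Reg}{Reg}

\title{Online Mixed-Integer Concave Optimization with Single-Point Feedback:\\ The Minimax Regret Is Singly Exponential\\ in the Number of Integer Variables}
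\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online optimization with $n$ integer variables of magnitude at most $R$ and $d$ continuous variables, constrained to a known compact convex set. An adaptive adversary picks jointly concave rewards with values in $[0,1]$, and the decision maker sees only the reward of the mixed-integer point that it plays. We prove that regret $2^{O(n)}(d+1)^{9/2}\ln^2(2RT)\sqrt T$ against the best fixed decision is achievable over $T$ rounds, and we extend the bound to moving benchmarks. We also prove a lower bound of $3^{n/2-o(n)}\sqrt T$ for $T\ge3^n$, which holds already on $\{-1,0,1\}^n$. For such horizons the worst-case regret is therefore $2^{\Theta(n)}\sqrt T$, up to factors polynomial in $d$ and $\ln(RT)$. The main tool is a structure theorem for probability measures on the integer lattice. The results are information-theoretic: we do not bound the running time.
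\end{abstract}

\section{Introduction}\label{sec:intro}
Many sequential decisions have a discrete part and a continuous part. An operator chooses how many sensors or channels of each type to use, together with the power given to them, and afterwards learns only how well that choice performed. Ye, Chi, Liu, Wang and Gupta \cite{ye} introduced Online Mixed Discrete and Continuous Optimization (OMDCO) to model such problems. Their discrete variable is a subset of bounded size. With single-point feedback they obtain regret of order $T^{7/8}$ when one element is chosen. They leave more general rewards and regret lower bounds as open directions.

This paper treats the online counterpart of mixed-integer convex programming. A decision is a point of $\Z^n\times\R^d$ in a convex set, and the reward is a bounded concave function of all the variables. The case of binary variables contains the decision model of \cite{ye} (Section~\ref{sec:applications}). We ask how much regret the integrality constraints cost when only the played point is evaluated. Three lines of earlier work bear on this question.

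For a discrete variable alone, the multi-armed bandit algorithms of \cite{auer} apply with one arm for each integer point. If the variables range over $[-R,R]$, the resulting bound contains the factor $(2R+1)^{n/2}$. Special structure can avoid this factor. For submodular losses, a fractional point can be rounded without bias through the Lov\'asz extension \cite{hazankale}. General concave rewards admit no such rounding.

For a continuous variable alone, the problem is bandit convex optimization \cite{flaxman}. Regret of order $\sqrt T$ was obtained in one dimension in \cite{bdkp}, and in higher dimensions in \cite{be,hazanli,ble}. The dependence on $d$ was later reduced to $d^{5/2}$ \cite{lattimore} and to $d^{3/2}$ \cite{bjlr}. These methods explore at arbitrarily small scales, which is impossible on a lattice.

Offline mixed-integer problems are best understood under first-order feedback. The number of subgradient queries is then governed by the Helly number $2^n$ of the lattice \cite{doignon,basuoertel,bjkm}. Comparison oracles in fixed dimension are studied in \cite{chirkov,veselov}, and lower bounds for exact function values in \cite{kerger}. Algorithms that slice the lattice along flat directions \cite{lenstra} run in time $(\log 2n)^{O(n)}$ \cite{rr}, and a recent preprint gives a singly exponential algorithm for integer programming \cite{ip}. These results concern one fixed instance and do not give regret bounds.

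We make two contributions. First, Theorem~\ref{thm:upper} gives static regret $2^{O(n)}(d+1)^{9/2}\ln^2(2RT)\sqrt T$ for jointly concave rewards in $[0,1]$, with no Lipschitz or smoothness assumption. Thus, up to the base of the exponential and logarithmic factors, general integer variables are no harder to learn than binary ones. We know of no published $\sqrt T$ bound for this problem that is polylogarithmic in $R$ for all $n$. Second, Theorem~\ref{thm:lower} gives the lower bound $3^{n/2-o(n)}\sqrt T$ for $T\ge3^n$. Singly exponential growth is therefore necessary, and the effective number of arms is exponentially larger than the Helly number.

The main difficulty is geometric. To test many candidate optima at once, we need a lattice point deep inside their convex hull. Averaging supplies one if the candidates are congruent modulo a large integer $q$, a principle used in \cite{der}. However, passing to one residue class costs a factor $q^n$. We instead condition \emph{tuples} of candidates on the residue of their sum. For a well-chosen tuple length, each entry pays only a small part of this cost. Repeating the step raises the modulus from a constant to a polynomial in $n$ at total cost $2^{O(n)}$, and a second argument recovers the depth lost by averaging. No flatness theorem is used.

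\paragraph*{Notation and Terminology}
We write $[n]=\{1,\dots,n\}$, $\BB$ for the Euclidean unit ball, and $\BI\{\cdot\}$ for an indicator. Sums and multiples of sets are Minkowski sums and dilates. A \emph{symmetric set} is a nonempty compact convex set $E$ with $E=-E$; it need not have full dimension. The volume of a convex set is taken in its affine hull, and a point has volume $1$. The total mass of a measure $\nu$ is $|\nu|$. The constants $C_0,C_1,\dots$ and those hidden in $O(\cdot)$ are absolute.

\section{Problem Formulation and Preliminaries}\label{sec:problem}
Fix integers $n\ge1$, $d\ge0$ and $T\ge2$, and a real number $R\ge1$.

\begin{assum}\label{ass:domain}
The set $\D\subseteq[-R,R]^n\times\R^d$ is compact, convex and known to the decision maker. The decision set $\A=\D\cap(\Z^n\times\R^d)$ is nonempty.
\end{assum}

\begin{assum}\label{ass:reward}
Each reward $f_t:\D\to[0,1]$ is concave.
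\end{assum}

Let $\CZ\subseteq\Z^n$ be the set of integer parts of the points of $\A$. In round $t$ the adversary selects $f_t$, knowing everything that happened in earlier rounds. The decision maker then plays a random point $a_t\in\A$. A benchmark is a sequence $a_1^\star,\dots,a_T^\star\in\A$, which may be chosen in hindsight and may depend on the whole play. The regret and the number of segments of the benchmark are
\[
\Reg=\E\Big[\sum_{t=1}^Tf_t(a_t^\star)-\sum_{t=1}^Tf_t(a_t)\Big],\qquad V_T=1+\sum_{t=1}^{T-1}\BI\{a_t^\star\ne a_{t+1}^\star\}.
\]
Static regret is the case $V_T=1$. No approximation factor is applied to the benchmark.

\textbf{Single-point feedback.} The only observation in round $t$ is the number $f_t(a_t)$. In particular, the decision maker never sees a gradient, or a value at a point with fractional integer part.

\section{Results on Distinguishing Convex Functions}\label{sec:detect}
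Suppose that a convex function $\Delta$ describes the gap between a target reward and our current estimate, and that $\Delta>0$ on $\A$. The true gap is a random convex function $h$, and $h\le0$ at some unknown decision. We seek one decision at which $h$ and $\Delta$ are likely to differ. The difference must be comparable to $\Delta$ there, since $\Delta$ measures the price of playing that decision. Random functions in this section have finitely many realizations. All proofs are in Appendix~\ref{app:detect}.

\subsection{Integer variables}
The following structure theorem is the main step of the paper.

\begin{prop}\label{prop:core}
For every probability measure $\mu$ on $\Z^n\cap[-R,R]^n$ there are a set $X\subseteq\supp\mu$, a point $b\in\Z^n$ and a symmetric set $E$ such that
\[
X\subseteq b+2\Z^n,\qquad b+E\subseteq\conv X,\qquad \mu\big(x+\tfrac14E\big)\ge\frac{C_1^{-n}}{\ln(2R)}\quad\text{for every }x\in X.
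\]
\end{prop}

The last inequality is needed for every $x\in X$, because the point that we use is selected by $\Delta$. Discarding the points that violate it can destroy the inclusion $b+E\subseteq\conv X$, so the two properties must be obtained together. Define
\[
\Theta=\min\{|\CZ|,\ 4(4C_1)^n\ln(2R)\},
\]
and let $P$ be the projection of $\D$ onto $\R^n$, so that $\CZ=P\cap\Z^n$.

\begin{prop}\label{prop:integer}
Let $\Delta:P\to\R$ be convex and positive on $\CZ$. Let $h:P\to\R$ be a random convex function with $\min_{\CZ}h\le0$. Then some $y\in\CZ$ satisfies
\[
\PP\big(|h(y)-\Delta(y)|>\Delta(y)/4\big)\ge1/\Theta .
\]
\end{prop}

\subsection{Continuous and mixed variables}
For continuous variables a deterministic test set of polynomial size is enough. The next result is a robust form of the pyramid construction of Nemirovski and Yudin \cite{ny}. It plays the role of the exploratory distributions in \cite{be,lattimore}.

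\begin{prop}\label{prop:continuous}
Let $\X\subseteq\R^d$ be nonempty, compact and convex. Let $\epsilon\in(0,1]$, let $\Delta:\X\to[\epsilon,2]$ be convex, and put $\tau=1/(300(d+1)^3)$. There is a set $Z\subseteq\X$ of size $O((d+1)^2\ln(2/\epsilon))$ such that every convex $h:\X\to(-\infty,2]$ with $|h-\Delta|\le\tau\Delta$ on $Z$ is positive on all of $\X$.
\end{prop}

Minimizing over the continuous variables combines the two cases, so that $d$ does not enter the exponent.

\begin{prop}\label{prop:mixed}
Let $\epsilon\in(0,1]$, and let $\Delta:\D\to[-2,2]$ be convex with $\Delta\ge\epsilon$ on $\A$. Let $h:\D\to[-2,2]$ be a random convex function, each realization of which is nonpositive at some point of $\A$. Then some $a\in\A$ satisfies
\[
\E\big[(h(a)-\Delta(a))^2\big]\ge\frac{\Delta(a)^2}{C_2\,\Theta\,(d+1)^8\ln(2/\epsilon)} .
\]
\end{prop}

\section{Algorithm Design and Regret Analysis}\label{sec:regret}
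\subsection{Upper bound}
We convert Proposition~\ref{prop:mixed} into an algorithm by exploration by optimization \cite{lg}, in the exponential-moment form of \cite{frss}. This method descends from the information-ratio analysis of \cite{rvr,bdkp}. Moving benchmarks are handled by the fixed-share update of \cite{hw}. The proofs for this section are in Appendix~\ref{app:regret}.

The algorithm keeps a distribution on a finite set of benchmarks.

\begin{lem}\label{lem:net}
There is a set $\N\subseteq\A$ with $|\N|\le|\CZ|(1+2(d+1)T)^d$ and a map $a\mapsto\hat a$ from $\A$ to $\N$ such that $f(\hat a)\ge f(a)-1/T$ for every concave $f:\D\to[0,1]$.
\end{lem}

A \emph{plan} is a finitely supported distribution on triples $(a,q^0,q^1)$, where $a\in\A$ and $q^0,q^1$ are distributions on $\N$ with full support. The triple specifies a decision and the updated weights after a binary outcome. Put
\[
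\Gamma=16C_2\,\Theta\,(d+1)^8\ln^2(2T),\qquad\Lambda=\ln(eT|\N|).
\]

\begin{lem}\label{lem:plan}
For every $\eta>0$ and every distribution $q$ on $\N$ with full support, there is a plan such that, for all $u\in\N$ and all concave $f:\D\to[0,1]$,
\begin{equation}\label{eq:plan}
f(u)-\E f(a)+\frac1\eta\,\E\Big[f(a)\frac{q(u)}{q^1(u)}+(1-f(a))\frac{q(u)}{q^0(u)}-1\Big]\le\eta\Gamma+\frac2T .
\end{equation}
\end{lem}

\begin{algorithm}[h]
\caption{Mixed-integer concave optimization with single-point feedback}\label{alg:main}
\textbf{Input:} Learning rate $\eta>0$
\begin{algorithmic}[1]
\State Let $q_1$ be uniform on $\N$
\For{$t=1$ to $T$}
\State Draw $(a_t,q^0,q^1)$ from a plan that satisfies \eqref{eq:plan} with $q=q_t$
\State Play $a_t$ and observe $f_t(a_t)$
\State Draw $\sigma_t\sim\mathrm{Bernoulli}(f_t(a_t))$ and set $\tilde q_t=q^{\sigma_t}$
\State Set $q_{t+1}=(1-\frac1T)\tilde q_t+\frac1Tq_1$
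\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose that Assumptions~\ref{ass:domain}--\ref{ass:reward} hold.

\noindent(a) For every $\eta>0$ and every benchmark, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le3+\eta\Gamma T+\frac{2\Lambda\,\E[V_T]}{\eta}.
\]
(b) Let $B_T\ge1$ and $\eta=\sqrt{2\Lambda B_T/(\Gamma T)}$. For every benchmark with $\E[V_T]\le B_T$,
\[
\Reg\le\Psi\sqrt{B_TT},\qquad\text{where }\Psi=C_0^{\,n}(d+1)^{9/2}\ln^2(2RT).
\]
\end{thm}

$\bullet$ \textbf{Factors in the bound.} The domain enters only through $n$, $d$ and $\ln R$. Its continuous sections may be thin or of different dimensions. Part (b) with $B_T=1$ gives the static bound. If no bound on $\E[V_T]$ is known, the same learning rate and part (a) give $\Reg\le\Psi\,\E[V_T]\sqrt T$.

$\bullet$ \textbf{Limitations.} The plan in line 3 comes from a minimax theorem, and we do not give an efficient way to compute it. The constant $C_0$ is large. The exponent of $d$ is not optimized, and better exponents are known without integer variables \cite{lattimore,bjlr}.

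\subsection{Lower bound}
Every function on $\{0,1\}^n$ has a concave extension, so the problem contains a bandit with $2^n$ arms. The first-order theory \cite{basuoertel,bjkm} might suggest that this is the worst case. The next theorem shows that it is not.

\begin{thm}\label{thm:lower}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $T\ge3^n$, $d=0$ and $\D=[-1,1]^n$. For every algorithm with single-point feedback there are a fixed sequence of rewards satisfying Assumption~\ref{ass:reward} and a constant benchmark such that
\[
\Reg\ge3^{n/2}\,e^{-C_3\sqrt{n\ln n}}\,\sqrt T .
\]
\end{thm}

$\bullet$ \textbf{Comparison of the bounds.} The domain $[-1,1]^n\times\{0\}$ is admissible for all $R$ and $d$. Hence, for $T\ge3^n$, the minimax static regret over the worst domain is $2^{\Theta(n)}\sqrt T$ up to factors polynomial in $d$ and $\ln(RT)$. On $\{-1,0,1\}^n$ itself, treating the points as unrelated arms gives $O(\sqrt{n3^nT})$ \cite{auer}. On that set, concavity therefore saves at most a factor $e^{o(n)}$.

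\section{Applications}\label{sec:applications}
Joint concavity arises when identical units share a divisible resource.

\begin{exmp}
An operator activates $z_i\in\{1,\dots,R\}$ channels of type $i\in[n]$ and divides a total power $x_i\ge0$ equally among them. The pair $(z,x)$ must satisfy linear constraints that bound the power. Type $i$ yields the rate $z_i\ln(1+\gamma_{t,i}x_i/z_i)$, where the gain $\gamma_{t,i}\ge0$ is unknown. This rate is the perspective of a concave function, so it is jointly concave. Any concave nondecreasing utility of the rates with values in $[0,1]$ satisfies Assumption~\ref{ass:reward}.
\end{exmp}

The bounds in \cite{ye} measure the continuous part of a benchmark by its path length. Theorem~\ref{thm:upper} yields a bound of that kind. The two corollaries below are proved in Appendix~\ref{app:applications}.

\begin{cor}\label{cor:path}
Suppose that Assumptions~\ref{ass:domain}--\ref{ass:reward} hold and that each $f_t(z,\cdot)$, $z\in\CZ$, is $G$-Lipschitz. Given $G,B^x>0$ and $B^z\ge1$, one can choose $\eta$ so that
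\[
\Reg\le\Psi\sqrt{B^zT}+2(\Psi^2GB^x)^{1/3}T^{2/3}
\]
for every benchmark $(z_t^\star,x_t^\star)$ with $\E[1+\sum_t\BI\{z_t^\star\ne z_{t+1}^\star\}]\le B^z$ and $\E\sum_t\|x_t^\star-x_{t+1}^\star\|\le B^x$.
\end{cor}

When the discrete variable is a subset, concavity in the continuous variable alone suffices.

\begin{cor}\label{cor:subset}
Let $\I$ be a family of $M$ subsets of $[n]$, and let $\X\subseteq\R^d$ be nonempty, compact and convex. Suppose that $f_t(S,\cdot):\X\to[0,1]$ is concave for all $S\in\I$ and all $t$. With single-point feedback on $\I\times\X$ and a known bound $\E[V_T]\le B_T$, one can achieve
\[
\Reg=O\big((d+1)^{9/2}\ln^{3/2}(2MT)\sqrt{MB_TT}\big).
\]
\end{cor}

For the choice of one element out of $n$ and fixed $d$, this gives static regret $\tilde O(\sqrt{nT})$. The single-point bound in \cite{ye} has order $T^{7/8}$, although their algorithm is computationally efficient.

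\section{Conclusion}
For bounded jointly concave rewards, single-point feedback and $T\ge3^n$, the worst-case regret of online mixed-integer optimization is $2^{\Theta(n)}\sqrt T$, up to factors polynomial in $d$ and $\ln(RT)$. We have not determined the base of the exponential, which is at least $\sqrt3$. We also leave open whether the dependence on $\ln R$ can be removed, and whether the bound can be attained in time $2^{O(n)}\mathrm{poly}(d,T,\ln R)$.

\begin{thebibliography}{99}\small
\bibitem{alwz} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.}, 2021.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{bjlr} A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
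\bibitem{bjkm} A. Basu, H. Jiang, P. Kerger and M. Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153.
\bibitem{basuoertel} A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. \emph{SIAM J. Optim.}, 2017.
\bibitem{bv} D. Bertsimas and S. Vempala. Solving convex programs by random walks. \emph{J. ACM}, 2004.
\bibitem{bdkp} S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
\bibitem{be} S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. \emph{COLT}, 2016.
\bibitem{ble} S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. arXiv:1607.03084.
\bibitem{chirkov} A. Chirkov, D. Gribanov, D. Malyshev, P. Pardalos, S. Veselov and N. Zolotykh. On the complexity of quasiconvex integer minimization problem. \emph{J. Global Optim.}, 2019.
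\bibitem{der} D. Dadush, F. Eisenbrand and T. Rothvoss. From approximate to exact integer programming. \emph{IPCO}, 2023.
\bibitem{doignon} J.-P. Doignon. Convexity in cristallographical lattices. \emph{J. Geom.}, 1973.
\bibitem{dv} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.}, 2004.
\bibitem{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 1953.
\bibitem{flaxman} A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem{frss} D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem{grunbaum} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 1960.
\bibitem{hazankale} E. Hazan and S. Kale. Online submodular minimization. \emph{J. Mach. Learn. Res.}, 2012.
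\bibitem{hazanli} E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350.
\bibitem{hw} M. Herbster and M. Warmuth. Tracking the best expert. \emph{Mach. Learn.}, 1998.
\bibitem{kls} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 1995.
\bibitem{kerger} P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
\bibitem{lattimore} T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. \emph{Math. Stat. Learn.}, 2020.
\bibitem{lg} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem{lenstra} H. W. Lenstra. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.}, 1983.
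\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{rr} V. Reis and T. Rothvoss. The subspace flatness conjecture and faster integer programming. \emph{FOCS}, 2023.
\bibitem{rvr} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{veselov} S. Veselov, D. Gribanov, N. Zolotykh and A. Chirkov. A polynomial algorithm for minimizing discrete convic functions in fixed dimension. \emph{Discrete Appl. Math.}, 2020.
\bibitem{ye} L. Ye, M. Chi, Z.-W. Liu, X. Wang and V. Gupta. Online mixed discrete and continuous optimization: algorithms, regret analysis and applications. arXiv:2309.07630.
\bibitem{ip} Integer programming in deterministic singly exponential time. arXiv:2612.22721.
\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:detect}}\label{app:detect}
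We use the standard facts (F1)--(F3) and Lemmas~\ref{lem:stable}--\ref{lem:spread} from Appendix~\ref{app:aux}.

\subsection{Proof of Proposition~\ref{prop:core}}
\begin{defn}
Let $\mu$ be a finitely supported probability measure on $\R^p$. A $(K,F,\beta)$-\emph{core} of $\mu$ consists of a set $X\subseteq\supp\mu$, a \emph{center} $b\in\R^p$ and a symmetric set $E$ such that

(i) $b+E\subseteq\conv(X\setminus S)$ whenever $\mu(S)\le\beta$;

(ii) $X$ is covered by at most $F$ translates of $KE$.
\end{defn}

A core remains a core if $K$ or $F$ is increased, or if $\beta$ is decreased. The next lemma reduces $K$ while introducing only a small denominator into the center.

\begin{lem}\label{lem:reduce}
Let $(X,b_0,E_0)$ be a $(K,F,\beta)$-core of $\mu$ in $\R^p$, with $K\ge2$ and $\beta>0$. Let $g\ge2$ be an integer and put $D=(3gK)^{p/g}$. Then $\mu$ has a core with parameters
\[
K'=6g^4,\qquad F'=2FD^2+g,\qquad\beta'=\frac{\beta}{20Fgp^2KD^2},
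\]
whose center is an average of $g^3$ points of $X\cup\{b_0\}$, with repetitions allowed.
\end{lem}

\begin{proof}
Partition $X$ into at most $F$ \emph{cells}, each inside a translate of $KE_0$.

\emph{Step 1: extracting a piece.} Let $\nu\le\mu$ be a measure on one cell with $|\nu|\ge\beta/(2F)$. We claim that there are a set $Y\subseteq\supp\nu$, an integer $k\in[g]$ and a sum $s$ of $k$ points of $X$ such that $\nu(Y)\ge|\nu|/(2D)$ and
\begin{equation}\label{eq:piece}
s+\tfrac1g\conv(Y-Y)\subseteq k\conv(Y\setminus S)+4E_0\qquad\text{whenever }\mu(S)\le\beta'.
\end{equation}
A sum of $g$ points of the cell lies in a fixed translate of $gKE_0$. By (F2), this set is covered by at most $D^g$ translates of $E_0$. Apply Lemma~\ref{lem:spread} to $\nu/|\nu|$ with $U=E_0$ and $\mathcal K=[g]$. We get a law $\PP$ on $k$-tuples whose sums lie in one translate of $E_0$ and whose marginals are at most $D\nu/|\nu|$. Let $s$ be the sum of any one of these tuples.

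For a nonempty set $G$ of tuples, let $H(G)$ be the convex hull of all their entries, and put $Q(G)=H(G)+E_0$. Each $Q(G)$ contains a translate of $E_0$ and lies in a translate of $(K+1)E_0$. So Lemma~\ref{lem:stable} applies with $\epsilon=1/g$ and $L=pK$. Since $e^{2p/g}\le D$, its tolerance satisfies $\gamma\ge1/(10p^2KD)$. Let $G_0$ be the set that it provides, and let $Y$ be the set of entries of the tuples in $G_0$. The first entry lies in $Y$ with probability at least $1/2$, so $\nu(Y)\ge|\nu|/(2D)$.

Let $\mu(S)\le\beta'$, and let $G$ consist of the tuples of $G_0$ with no entry in $S$. Then $\PP(G_0\setminus G)\le gD\beta'/|\nu|\le\gamma$. Hence $Q(G)$ contains a translate of $\frac1gQ(G_0)$. Fix a linear functional $\ell$, and write
\[
\ell_+=\max_{H(G)}\ell,\qquad\ell_-=\min_{H(G)}\ell,\qquad\omega=\max_{Y-Y}\ell,\qquad\delta=\max_{E_0}\ell .
\]
Comparing widths gives $\omega/g\le\ell_+-\ell_-+2\delta$. Some tuple of $G$ has an entry at which $\ell=\ell_-$, and its sum differs from $s$ by an element of $2E_0$. Thus $\ell(s)\le\ell_-+(k-1)\ell_++2\delta$. Adding the two inequalities gives $\ell(s)+\omega/g\le k\ell_++4\delta$. Since $\ell$ is arbitrary and $H(G)\subseteq\conv(Y\setminus S)$, this proves \eqref{eq:piece}.

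\emph{Step 2: fewer than $g$ pieces suffice.} Put $\theta=\beta/(4FD^2)$ and $A_0=E_0$. Given a symmetric set $A_i$, choose on each cell a measure $\nu\le\mu$ of largest total mass subject to
\[
\nu(y+2A_i)\le\theta\qquad\text{for all }y\in\R^p .
\]
Stop if $|\nu|<2D^2\theta=\beta/(2F)$ on every cell. Otherwise apply Step 1 to a measure $\nu$ for which this fails. Call the result $(Y_{i+1},k_{i+1},s_{i+1})$, and set
\[
A_{i+1}=A_i+\conv(Y_{i+1}-Y_{i+1}).
\]
We have $\nu(Y_{i+1})\ge D\theta$. So a maximal subset of $Y_{i+1}$ with pairwise differences outside $2A_i$ has at least $D$ points. Consequently $A_{i+1}$ contains at least $D$ disjoint translates of $A_i$. On the other hand, $E_0\subseteq A_i\subseteq(1+2iK)E_0$ for every $i$. After $g$ steps these facts would give $(3gK)^p=D^g\le(1+2gK)^p$, which is false. Hence the process stops at some $i<g$.

\emph{Step 3: the new core.} Consider the measures $\nu$ at the stopping time. Let $S_0$ be the set of points $x\in X$ with $\nu(x)=\mu(x)$, where $\nu$ belongs to the cell of $x$. Then $\mu(S_0)\le\beta/2$. By maximality, every other point of a cell lies in a translate of $2A_i$ of $\nu$-mass exactly $\theta$. A maximal disjoint family of such translates has fewer than $2D^2$ members, and the concentric translates of $6A_i$ cover all the others. Each $Y_l$ lies in one translate of $A_i$. Therefore
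\[
X'=(X\setminus S_0)\cup Y_1\cup\dots\cup Y_i
\]
is covered by at most $F'$ translates of $6A_i$. This is (ii) for $E=g^{-4}A_i$.

Let $\mu(S)\le\beta'$ and $H=\conv(X'\setminus S)$. Since $\mu(S_0\cup S)\le\beta$, we have $b_0+E_0\subseteq H$. By \eqref{eq:piece},
\[
s_l+4b_0+\tfrac1g\conv(Y_l-Y_l)\subseteq(k_l+4)H\qquad(l\in[i]).
\]
Note that $1+\sum_l(k_l+4)\le1+(g-1)(g+4)\le g^3$. Add these $i$ inclusions, the inclusion $b_0+\frac1gE_0\subseteq H$, and enough copies of $b_0\in H$. The result is $g^3b+\frac1gA_i\subseteq g^3H$, where
\[
b=g^{-3}\Big(\sum_ls_l+\Big(g^3-\sum_lk_l\Big)b_0\Big).
\]
The point $b$ does not depend on $S$, so (i) holds for $(X',b,E)$.
\end{proof}

We now set up the induction. View a point $x\in\R^{wn}$ as $w$ vectors of $\R^n$, and let $\av(x)\in\R^n$ be their average. Call two points \emph{congruent modulo $q$} if their averages differ by an element of $q\Z^n$. This makes sense for points with different values of $w$. Put $g_j=6^{4^j}$, so that $g_{j+1}=g_j^4$. Let $J\ge0$ be least with $g_J\ge n^2$. Then $g_J\le6n^8$ and $J=O(\ln 2n)$. We prove the following statement for $j=J,J-1,\dots,0$, with numbers $F_j,\beta_j$ determined along the way.

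\begin{quote}
$(\mathrm H_j)$ Let $w\le\sqrt{g_j}$ and $p=wn$. Let $\mu$ be a probability measure on $\Z^p\cap[-R,R]^p$ whose support points are congruent modulo $g_j^5$. Then $\mu$ has a $(6g_j^4,F_j,\beta_j)$-core whose center is congruent to the support points modulo $g_j$.
\end{quote}

\emph{The case $j=J$.} Write $g=g_J$, and note that $p\le n\sqrt g\le g$. A $k$-dimensional polytope with vertices in $\Z^p\cap[-R,R]^p$ has volume between $1/k!$ and $(2R\sqrt p)^k$. Apply Lemma~\ref{lem:stable} to $\mu$ with $Q(G)=\conv G$, $\epsilon=1/(2p)$ and $L=p\ln(3Rp^2)$. Let $X$ be the resulting set, let $Q=\conv X$, and let $c$ be the centroid of $Q$. By (F1), $Q-Q\subseteq(p+1)(Q-c)$. Hence
\[
c+\tfrac1{2p(p+1)}(Q-Q)\subseteq\conv(X\setminus S)\qquad\text{whenever }\mu(S)\le1/(10epL).
\]
Write $c$ as a convex combination of $p+1$ points of $X$. Round the weights to adjacent multiples of $g^{-4}$, keeping their sum equal to one. This gives an average $b$ of $g^4$ points of $X$ with $b-c\in pg^{-4}(Q-Q)$. The point $b$ is congruent to the support modulo $g$. Put $E=\frac1{4p(p+1)}(Q-Q)$. Since $4p^2(p+1)\le g^4$, we have $b-c\in E$, and (i) follows. Also $X$ lies in one translate of $4p(p+1)E\subseteq6g^4E$. Thus $(\mathrm H_J)$ holds with
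\[
F_J=1,\qquad1/\beta_J=(2n)^{O(1)}\ln(2R).
\]

\emph{From $j+1$ to $j$.} Write $g=g_j$, and let $U=\{v\in\R^p:\av(v)\in g^{21}\Z^n\}$. Sums of $g$ support points occupy at most $g^{21n}$ translates of $U$. Let $\mathcal K$ be the set of divisors of $g$, which has $(4^j+1)^2$ elements. Lemma~\ref{lem:spread} gives a divisor $m$ of $g$ and a law $\mu'$ on $m$-tuples of support points. Their sums lie in one translate of $U$, and each marginal is at most $D'\mu$, where
\[
D'=g^{21n/(4^j+1)^2}\le6^{21n4^{-j}}.
\]
Here it matters that the number of divisors of $g$ grows faster than $\ln g$.

Regard the tuples as points of $\Z^{mp}$. They are congruent modulo $g^{21}/m$, and hence modulo $g^{20}=g_{j+1}^5$. Moreover $mw\le g^{3/2}\le\sqrt{g_{j+1}}$. So $(\mathrm H_{j+1})$ gives a core $(X',b',E')$ of $\mu'$. Let $\pi_1,\dots,\pi_m:\R^{mp}\to\R^p$ be the projections onto the entries, and put
\[
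X=\bigcup_l\pi_lX',\qquad b_0=\frac1m\sum_l\pi_lb',\qquad E_0=\frac1m\sum_l\pi_lE' .
\]
Suppose that $\mu(S)\le\beta_{j+1}/(gD')$. Then the tuples with an entry in $S$ have $\mu'$-mass at most $\beta_{j+1}$. Hence $\pi_lb'+\pi_lE'\subseteq\conv(X\setminus S)$ for each $l$, and averaging gives $b_0+E_0\subseteq\conv(X\setminus S)$. We also have $\pi_lE'\subseteq gE_0$. Thus $(X,b_0,E_0)$ is a core of $\mu$ with parameters
\[
K=6g^{17},\qquad F=gF_{j+1},\qquad\beta=\beta_{j+1}/(gD').
\]
Each tuple is congruent to the support of $\mu$ modulo $g^5/m$, and hence modulo $g^4$. The center $b'$ is congruent to the tuples modulo $g_{j+1}=g^4$, and $\av(b_0)=\av(b')$. So all points of $X\cup\{b_0\}$ are congruent modulo $g^4$. Now apply Lemma~\ref{lem:reduce}. Its center is an average of $g^3$ of these points, so it is congruent to them modulo $g$. This proves $(\mathrm H_j)$.

\emph{The total cost.} In the step above we have $g<n^2$ and $p\le n\sqrt g$. The number $D$ in Lemma~\ref{lem:reduce} therefore satisfies
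\[
\ln D\le ng^{-1/2}\ln(18g^{18})=O(n4^{-j}).
\]
We may take $F_j=3gD^2F_{j+1}$, with $D$ evaluated at the largest allowed $p$. Since $\sum_{j<J}\ln g_j=O(\ln2n)$, this gives $\ln F_j=O(\ln2n+n4^{-j})$. The formula for $\beta'$ then gives $\ln(\beta_{j+1}/\beta_j)=O(\ln2n+n4^{-j})$. Summing over $j<J$ yields
\[
F_0=e^{O(n)},\qquad1/\beta_0=e^{O(n)}\ln(2R).
\]

\emph{Conclusion.} Let $\mu$ be as in the proposition. Condition it on a residue class modulo $6^5$ of mass at least $6^{-5n}$, and apply $(\mathrm H_0)$ with $w=1$. This gives a $(6^5,F_0,6^{-5n}\beta_0)$-core $(X_0,b,E)$ of $\mu$ with $b\in\Z^n$ and $X_0\subseteq b+6\Z^n$. By (F2), we can partition $X_0$ into at most $F=F_0(1+16\cdot6^5)^n$ parts, each inside a translate of $E/8$. Delete the parts of mass less than $6^{-5n}\beta_0/F$, and call the remainder $X$. By (i), $b+E\subseteq\conv X$. For each $x\in X$, the part containing $x$ lies in $x+E/4$ and has mass at least $6^{-5n}\beta_0/F\ge C_1^{-n}/\ln(2R)$. \hfill$\blacksquare$

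\subsection{Proof of Proposition~\ref{prop:integer}}
For each realization of $h$, choose $z\in\CZ$ with $h(z)\le0$, and let $\mu$ be the law of $z$. Taking $y$ to be the most likely value of $z$ gives probability at least $1/|\CZ|$.

For the other bound, take $X,b,E$ from Proposition~\ref{prop:core}, and put $\theta=C_1^{-n}/\ln(2R)$. Let $x\in X$ maximize $\Delta((x+b)/2)$, and set $y=(x+b)/2\in\CZ$. By convexity, $\Delta\le\Delta(y)$ on $\frac12(b+\conv X)$, which contains $b+E/2$. If $h(y)<\frac34\Delta(y)$ with probability at least $\theta/2$, we are done.

Otherwise, with probability at least $\theta/2$, both $x-z\in E/4$ and $h(y)\ge\frac34\Delta(y)$. On this event $y$ is the midpoint of $z$ and $z'=b+x-z$, so
\[
h(z')\ge2h(y)-h(z)\ge\tfrac32\Delta(y).
\]
Let $W=\Z^n\cap E/4$ and $W'=\Z^n\cap E/2$. For each $v\in W$, at least one of the points $z'\pm v\in b+W'$ has $h\ge\frac32\Delta(y)$. Hence $h\ge\frac32\Delta$ at no fewer than $|W|/2$ points of $b+W'\subseteq\CZ$.

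If $v,v'\in W'$ agree modulo $4$, then $(v-v')/4\in W$. Thus $|W'|\le4^n|W|$. By averaging, some fixed point of $b+W'$ satisfies $h\ge\frac32\Delta$ with probability at least $\theta/4^{n+1}$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:continuous}}
If $\X$ is a point, take $Z=\X$. Otherwise work in its affine hull, so that we may assume that $\X$ has full dimension $d\ge1$. We cut a convex body $Q$ repeatedly, starting from $Q=\X$.

Choose coordinates for $Q$ as in (F3). The maximum of $\Delta$ on $\frac18\BB$ is attained at some $y=u/8$ with $\|u\|=1$. Extend $u$ to an orthonormal basis $u,e_1,\dots,e_{d-1}$, and write $x_u,x_1,\dots,x_{d-1}$ for the coordinates of a vector $x$. Put $m=(d+1)^{3/2}$ and $\sigma=1/(8m)$. Add to $Z$ the following $2d$ points of $\frac18\BB$:
\[
y,\qquad0,\qquad\tfrac18\big((1-\sigma^2)u\pm\sigma e_i\big)\quad(i\in[d-1]).
\]
Suppose that $|h-\Delta|\le\tau\Delta$ at these points. Let $s$ be a subgradient of $h/\Delta(y)$ at the interior point $y$. Then $s^\top(z-y)\le2\tau$ for each listed point $z$, which gives
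\[
s_u\ge-16\tau,\qquad|s_i|\le\sigma s_u+16\tau/\sigma .
\]
Let $x\in Q$ with $x_u\ge1/4$. Since $\sum_i|x_i|\le m$,
\[
\frac{h(x)}{\Delta(y)}\ge1-\tau+s_u\Big(x_u-\frac18-\sigma\sum_i|x_i|\Big)-\frac{16\tau m}\sigma .
\]
The coefficient of $s_u$ lies in $[0,d+1]$. So the right side is at least $1-145\tau(d+1)^3>1/2$, and $h(x)>\epsilon/2$. Replace $Q$ by $Q\cap\{x_u\le1/4\}$. By (F3), this removes more than a tenth of its volume.

After $\lceil10d\ln(4/\epsilon)\rceil$ cuts we have $\vol Q<(\epsilon/4)^d\vol\X$. The set $Z$ depends only on $\Delta$ and has the stated size. Suppose that $h$ satisfies the hypothesis on $Z$ and that $h(x_0)\le0$. Then $h\le\epsilon/2$ on $x_0+\frac\epsilon4(\X-x_0)$. This set survives every cut and has volume $(\epsilon/4)^d\vol\X$, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:mixed}}
For $z\in P$, let $\bar\Delta(z)$ and $\bar h(z)$ be the infima of $\Delta$ and $h$ over the section $\{x:(z,x)\in\D\}$. Both functions are finite and convex, and they satisfy the hypotheses of Proposition~\ref{prop:integer}. Let $y$ be the point that it provides, and put $m=\bar\Delta(y)\ge\epsilon$.

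On the section over $y$, choose $x_0$ with $\Delta(y,x_0)\le\frac98m$. Let $Z$ be the set from Proposition~\ref{prop:continuous} for the function $\Delta(y,\cdot)-\frac34m$, which is at least $\Delta(y,\cdot)/4\ge\epsilon/4$. With probability at least $1/\Theta$, one of two cases occurs.

If $\bar h(y)>\frac54m$, then $h-\Delta>m/8\ge\Delta/9$ at $(y,x_0)$. If $\bar h(y)<\frac34m$, then $h(y,\cdot)-\frac34m$ is negative somewhere, so $|h-\Delta|>\tau\Delta/4$ at $(y,x)$ for some $x\in Z$.

Hence one of these $|Z|+1$ points satisfies $|h-\Delta|>\tau\Delta/4$ with probability at least $1/(\Theta(|Z|+1))$. Substituting $\tau$ and the bound on $|Z|$ proves the claim. \hfill$\blacksquare$

\section{Proofs in Section~\ref{sec:regret}}\label{app:regret}
\subsection{Proof of Lemma~\ref{lem:net}}
Fix $z\in\CZ$, and let $\X$ be the section of $\D$ over $z$. If it is a point, include it in $\N$. Otherwise choose coordinates in its affine hull as in (F3), and include a maximal $1/T$-separated subset of $(1-1/T)\X$. This subset has at most $(1+2(d+1)T)^d$ points. For each $x\in\X$, it contains a point $(1-1/T)x+v/T$ with $v\in\BB\subseteq\X$. By concavity and nonnegativity, the value of $f(z,\cdot)$ there is at least $f(z,x)-1/T$. \hfill$\blacksquare$

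\subsection{Proof of Lemma~\ref{lem:plan}}
Let $\mathcal W$ be the set of families $(\lambda_u,\lambda_uf_u)_{u\in\N}$, where $\lambda$ is a distribution on $\N$ and each $f_u:\D\to[0,1]$ is concave. This set is convex, and it is compact under pointwise convergence. Average the left side of \eqref{eq:plan} over $u\sim\lambda$, with $f=f_u$. The result is affine in the plan. It is affine and continuous on $\mathcal W$, because plans have finite support. For such a function the infimum over plans and the maximum over $\mathcal W$ can be exchanged \cite{fan}. It therefore suffices to fix $\lambda$ and $(f_u)$ and to show that the infimum over plans is at most $\eta\Gamma+1/T$. Put
\[
\bar f=\sum_u\lambda_uf_u,\qquad f^\star=\sum_u\lambda_uf_u(u),\qquad v(a)=\sum_u\lambda_u\big(f_u(a)-\bar f(a)\big)^2 .
\]

\emph{Choice of $q^0,q^1$.} Fix $a\in\A$. Draw $u\sim\lambda$ and $\sigma\sim\mathrm{Bernoulli}(f_u(a))$, and let $\lambda^\sigma$ be the law of $u$ given $\sigma$. Let $q^\sigma$ approach the distribution proportional to $\sqrt{\lambda^\sigma q}$. The averaged bracket in \eqref{eq:plan} then approaches
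\[
\E_\sigma\Big(\sum_u\sqrt{\lambda_u^\sigma q(u)}\Big)^2-1\le\E_\sigma\sum_u\sqrt{\lambda_u^\sigma q(u)}-1=-\tfrac12\E_\sigma\big\|\sqrt{\lambda^\sigma}-\sqrt q\big\|^2 .
\]
This is at most $-v(a)/2$. Indeed, if $\bar f(a)\in\{0,1\}$, then $v(a)=0$. Otherwise the last expectation is at least the variance of the vector $\sqrt{\lambda^\sigma}$, which equals
\[
\sum_u\lambda_u\Big(\sqrt{f_u(a)(1-\bar f(a))}-\sqrt{(1-f_u(a))\bar f(a)}\Big)^2 .
\]
The two roots have sum at most $1$, and their squares differ by $f_u(a)-\bar f(a)$. So this variance is at least $v(a)$. It remains to prove that
\begin{equation}\label{eq:offset}
\inf_{a\in\A}\Big(f^\star-\bar f(a)-\frac{v(a)}{2\eta}\Big)\le\eta\Gamma+\frac1T .
\end{equation}

\emph{Choice of $a$.} Let $m=\sup_\A\bar f$ and $r=f^\star-m$. If $r\le\eta\Gamma+1/T$, then \eqref{eq:offset} is immediate. So assume that $r>\eta\Gamma+1/T$. The variable $\xi=f_u(u)-m$ has mean $r$ and is at most $1$. Thus $\int_{r/2}^1\PP(\xi\ge s)\,ds\ge r/2$. Since $\ln(2/r)<\ln(2T)$, some $s\in[r/2,1]$ satisfies
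\[
s\,\PP(\xi\ge s)\ge\frac r{2\ln(2T)} .
\]
Apply Proposition~\ref{prop:mixed} with $\epsilon=s$, $\Delta=m+s-\bar f$ and $h=m+s-f_u$, where $u$ is conditioned on $\xi\ge s$. Here $h(u)\le0$ and $\ln(2/s)\le2\ln(2T)$. Using $\Delta(a)\ge s$, the resulting point $a$ satisfies
\[
v(a)\ge\frac{\PP(\xi\ge s)\,\Delta(a)^2}{2C_2\Theta(d+1)^8\ln(2T)}\ge\frac{4r\Delta(a)}\Gamma\ge4\eta\Delta(a).
\]
On the other hand, $f^\star-\bar f(a)=r+\Delta(a)-s\le2\Delta(a)$. So the expression in \eqref{eq:offset} is nonpositive at $a$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}
\emph{Proof of (a).} Let $\E_t$ denote expectation given the past and $f_t$. Put $\rho_t(u)=q_t(u)/\tilde q_t(u)$ and $\bar\rho_t(u)=\E_t\rho_t(u)$. By \eqref{eq:plan} and the inequality $1-x\le-\ln x$,
\begin{equation}\label{eq:round}
f_t(u)-\E_tf_t(a_t)\le\eta\Gamma+\frac2T-\frac1\eta\ln\bar\rho_t(u)\qquad\text{for all }u\in\N .
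\end{equation}
Let $\kappa(u,u')=(1-\frac1T)\BI\{u=u'\}+\frac1{T|\N|}$. For a sequence $\mathbf u\in\N^T$, define
\[
\pi(\mathbf u)=\frac1{|\N|}\prod_{t<T}\kappa(u_t,u_{t+1}),\qquad M(\mathbf u)=\prod_{t\le T}\frac{\rho_t(u_t)}{\bar\rho_t(u_t)} .
\]
Then $\pi$ is a probability distribution, and $\E M(\mathbf u)=1$ for each fixed $\mathbf u$. Hence $\bar M=\sum_{\mathbf u}\pi(\mathbf u)M(\mathbf u)$ satisfies $\E\ln\bar M\le0$.

Line 6 of the algorithm gives $q_{t+1}(u_{t+1})\ge\tilde q_t(u_t)\kappa(u_t,u_{t+1})$. Multiplying these inequalities yields $\prod_t\rho_t(u_t)\ge\pi(\mathbf u)$. Therefore, for all $\mathbf u$ simultaneously,
\[
-\sum_t\ln\bar\rho_t(u_t)=\ln M(\mathbf u)-\sum_t\ln\rho_t(u_t)\le\ln\bar M+2\ln\frac1{\pi(\mathbf u)} .
\]
Take $u_t=\hat a_t^\star$ from Lemma~\ref{lem:net}. This sequence loses at most $1$ in total reward. It has at most $V_T$ segments, so $\ln(1/\pi(\mathbf u))\le V_T\ln(T|\N|)+1\le\Lambda V_T$. Sum \eqref{eq:round} over $t$ and take expectations to obtain (a).

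\emph{Proof of (b).} Part (a) gives $\Reg\le3+2\sqrt{2\Gamma\Lambda B_TT}$. If $d\ge T$, the claimed bound exceeds $T$ and is trivial. Otherwise $|\CZ|\le(3R)^n$ gives $\Lambda=O((n+d)\ln(2RT))$. Together with $\Theta\le4(4C_1)^n\ln(2R)$, this proves (b). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{A large code.} Let $k=\lceil\sqrt{n/\ln n}\,\rceil$, and let $r$ be a prime with $n<r\le2n$. Let $A$ be the $k\times n$ integer matrix with entries $A_{ij}=j^{i-1}\bmod r$. On $\{-1,0,1\}^n$, the vector $Az$ takes at most $(5n^2)^k$ values. So for some $v$ the set
\[
\CC=\{z\in\{-1,0,1\}^n:Az=v\}
\]
has size at least $3^n(5n^2)^{-k}$. For large $n$ this is at least $10$. Any $k$ columns of $A$ form an invertible Vandermonde matrix modulo $r$. Hence distinct points of $\CC$ differ in more than $k$ coordinates.

\emph{Convex functions that differ at one point.} Say that $z$ \emph{extends} $y$ if $z_j=y_j$ for all $j\in\supp y$. Put $W=2^{n/k}$. For $y\in\CC$, define $w_y=2^{|\supp y|/k}$ and
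\[
\ell_y(z)=w_y\Big(1-2\sum_{j\in\supp y}(1-y_jz_j)\Big),\qquad h(z)=\max\Big\{2W\|Az-v\|_\infty,\ \max_{y\in\CC}\ell_y(z)\Big\}.
\]
For $x\in\CC$, obtain $h_x$ from $h$ by two changes. First, delete the term $\ell_x$. Second, for every $y\in\CC\setminus\{x\}$ that $x$ extends, choose $j\in\supp x\setminus\supp y$ and replace $\ell_y(z)$ by $\ell_y(z)-w_yx_jz_j$. All these functions are convex on $[-1,1]^n$, with values in $[0,B]$ for $B=8n^2W$. We claim that
\begin{equation}\label{eq:needle}
h_x(x)=0,\qquad h_x(z)=h(z)\ge1\quad\text{for all }z\in\{-1,0,1\}^n\setminus\{x\}.
\end{equation}
The term indexed by $y$, modified or not, is at most $2w_y\le2W$ on the cube. At an integer point $z\notin\CC$, the norm term is at least $2W$, so it determines both functions. At $z\in\CC$ the norm term vanishes, and there are three kinds of affine terms.
\begin{itemize}
\item If $z$ does not extend $y$, the term is at most $w_y(1-2+1)=0$.
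\item If $z$ extends $y\ne z$, the term is at most $2w_y\le w_z$, by the distance of the code.
\item If $y=z$, the term equals $w_z$, unless it was deleted.
\end{itemize}
So $h_x(z)=h(z)=w_z$ for $z\ne x$. At $z=x$, every term of $h_x$ of the second kind equals $w_y-w_yx_j^2=0$. This proves \eqref{eq:needle}.

\emph{The adversary.} Put $m=\lceil4T/|\CC|\rceil$, so that $m\le5T/|\CC|\le T/2$, and put $\delta=1/(8\pi\sqrt m)$. Let $\zeta_1,\dots,\zeta_T$ be independent with density $\psi^2$, where $\psi(s)=2|\sin2\pi s|$ on $[1/2,1]$ and $\psi=0$ elsewhere. Consider the rewards $f_t=\zeta_t-\delta h/B$, and the alternatives with $h_x$ in place of $h$. All of them satisfy Assumption~\ref{ass:reward}.

Under $h$, some $x\in\CC$ is played at most $T/|\CC|$ times in expectation. Let $\mathcal E$ be the event that $x$ is played at most $m$ times. It has probability at least $3/4$ under $h$. We may generate the observations by giving each point its own independent sequence of values, revealed in order. Then $\mathcal E$ depends only on the first $m$ values at $x$, the values at the other points, and the algorithm's randomness.

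By \eqref{eq:needle}, replacing $h$ by $h_x$ changes only the values at $x$, and shifts each by some $s\le\delta$. We have $\|\psi-\psi(\cdot+s)\|_2\le s\|\psi'\|_2=2\pi s$. The squared $L^2$ distance between square roots of densities is subadditive over products, and that distance bounds the total variation distance. So the probability of $\mathcal E$ changes by at most $2\pi\delta\sqrt m=1/4$.

Under $h_x$, therefore, with probability at least $1/2$ the algorithm plays other points at least $T/2$ times. Each such play loses at least $\delta/B$ against $x$, and no play gains. Hence
\[
\Reg\ge\frac{T\delta}{4B}\ge\frac{\sqrt{|\CC|T}}{32\sqrt5\,\pi B}\ge3^{n/2}e^{-C_3\sqrt{n\ln n}}\sqrt T .
\]
Some fixed realization of $\zeta_1,\dots,\zeta_T$ attains at least this average. \hfill$\blacksquare$

\section{Proofs in Section~\ref{sec:applications}}\label{app:applications}
\subsection{Proof of Corollary~\ref{cor:path}}
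Fix $\delta>0$. Define a second benchmark that starts at $(z_1^\star,x_1^\star)$. It moves to $(z_t^\star,x_t^\star)$ only when the integer part changes or when $x_t^\star$ is more than $\delta$ from its current continuous part. This benchmark loses at most $G\delta T$ in reward, and its expected number of segments is at most $B^z+B^x/\delta$. Theorem~\ref{thm:upper}(b) gives
\[
\Reg\le\Psi\sqrt{B^zT}+\Psi\sqrt{B^xT/\delta}+G\delta T .
\]
Take $\delta=(\Psi^2B^x/(G^2T))^{1/3}$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:subset}}
Identify sets with their indicator vectors, and let $\D=\conv(\I)\times\X$. Then $\A=\I\times\X$. Extend $f_t$ to $\D$ by its least concave majorant, which has values in $[0,1]$. Each $\{S\}\times\X$ is a face of $\D$ on which $f_t$ is concave, so the extension agrees with $f_t$ on $\A$. We may assume that $d<T$. Then $\Theta\le M$ and $\Lambda=O((d+1)\ln(2MT))$. Theorem~\ref{thm:upper}(a), with the learning rate of part (b), gives the claim. \hfill$\blacksquare$

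\section{Auxiliary Results}\label{app:aux}
We use three standard facts. In them, $Q$ is a $p$-dimensional compact convex set with centroid $c$, and $p\ge1$.
\begin{itemize}
\item[(F1)] Every closed half-space containing $c$ contains at least a fraction $1/e$ of the volume of $Q$ \cite{grunbaum}. Also $c-Q\subseteq p(Q-c)$ (the Minkowski--Radon inequality).
\item[(F2)] If $E\subseteq\R^p$ is symmetric, then $KE$ is covered by at most $(1+2K)^p$ translates of $E$. This follows by comparing volumes in a maximal packing.
\item[(F3)] In affine coordinates where the uniform law on $Q$ has mean $0$ and identity covariance, $\BB\subseteq Q\subseteq(p+1)\BB$ \cite{kls}. For a unit vector $u$ and $t\ge0$, the half-space $\{u^\top x\ge t\}$ then contains at least a fraction $1/e-t$ of the volume \cite{bv}.
\end{itemize}

The first lemma is an outlier-removal argument with a volume potential, in the spirit of \cite{dv}.

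\begin{lem}\label{lem:stable}
Let $\PP$ be a probability measure on a finite set $\Omega$. Let $Q(G)\subseteq\R^p$ be a nonempty compact convex set for each nonempty $G\subseteq\Omega$, increasing in $G$. Suppose that any two nested sets of this family with equal dimension have volume ratio at most $e^L$, where $L\ge1$. Let $\epsilon\in(0,1/2]$ and $\gamma=e^{-2\epsilon p}/(10pL)$. Then there is $G_0$ with $\PP(G_0)\ge1/2$ such that
\[
Q(G)\supseteq c+\epsilon(Q(G_0)-c)\qquad\text{for all }G\subseteq G_0\text{ with }\PP(G_0\setminus G)\le\gamma,
\]
where $c$ is the centroid of $Q(G_0)$.
\end{lem}

\begin{proof}
Start with $G_0=\Omega$. As long as some $G$ violates the inclusion, replace $G_0$ by $G$. The dimension drops at most $p$ times. In any other step, there are $a\in Q(G_0)$ and a linear functional $\ell$ with $\ell<\ell((1-\epsilon)c+\epsilon a)$ on $Q(G)$. The set
\[
\epsilon a+(1-\epsilon)\{x\in Q(G_0):\ell(x)\ge\ell(c)\}
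\]
lies in $Q(G_0)\setminus Q(G)$. By (F1), its relative volume is at least $(1-\epsilon)^p/e\ge e^{-2\epsilon p-1}$. So there are at most $Le^{2\epsilon p+1}$ such steps in each positive dimension. The process thus takes at most $4pLe^{2\epsilon p}$ steps and removes mass at most $2/5$. In particular, all the sets $G$ considered are nonempty.
\end{proof}

The second lemma is a version, for sums, of the passage to a spread family in sunflower arguments \cite{alwz}. It lets us restrict the tuple length to a prescribed set.

\begin{lem}\label{lem:spread}
Let $\xi_1,\xi_2,\dots$ be independent with a common finitely supported law $\nu$ on $\R^p$. Let $0\in U\subseteq\R^p$, and suppose that the values of $\xi_1+\dots+\xi_g$ are covered by at most $M$ translates of $U$. For every nonempty $\mathcal K\subseteq[g]$ there are $k\in\mathcal K$ and $y\in\R^p$ such that the event $\xi_1+\dots+\xi_k\in y+U$ has positive probability and, conditional on it, each of $\xi_1,\dots,\xi_k$ has law at most $M^{1/|\mathcal K|}\nu$.
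\end{lem}

\begin{proof}
Let $\rho_k=\max_y\PP(\xi_1+\dots+\xi_k\in y+U)$, so that $\rho_0=1$ and $\rho_g\ge1/M$. Conditioning on one summand shows that $\rho_k\le\rho_{k-1}$. Hence $\prod_{k\in\mathcal K}\rho_{k-1}/\rho_k\le M$, and some $k\in\mathcal K$ has $\rho_{k-1}/\rho_k\le M^{1/|\mathcal K|}$. Let $y$ attain $\rho_k$. For all $i\le k$ and all $x$,
\[
\PP(\xi_i=x\mid\xi_1+\dots+\xi_k\in y+U)\le\nu(x)\,\rho_{k-1}/\rho_k .\qedhere
\]
\end{proof}

\end{document}
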